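# Tuning Distributed Linear Regression with Compositional Covariates on One Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed penalized regression is fitted to all $n$ observations, but it is convenient to choose its regularization parameter from the $m=n/K$ observations held by one of the $K$ machines. We determine what this shortcut costs in the sparse log-contrast model. For the adaptive LASSO and SCAD, the generalized information criterion evaluated on one machine selects the correct variables, yet the oracle property fails for every $K\ge2$. With limiting probability $1/2$ the error has the single-machine order $m^{-1/2}$, and the coverage of nominal 95% intervals tends to 47.5% as $K$ grows. For logistic-normal compositions, the cost in prediction loss is at most of order $\sigma^2/m$ for every convex penalty, whatever the dimension, the covariance and the number of candidates. This order is sharp. In high dimensions with $s$ relevant variables, the adaptive LASSO matches the oracle's prediction loss if and only if $K=o(s)$. We also give a criterion that removes the cost without additional communication.

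## 1 Introduction

The log-contrast model of Aitchison and Bacon-Shone (1984) explains a response by the logarithms of the parts of a composition. Let $\pi_i\in\mathbb R^d$ collect $p$ log-proportions and $q=d-p$ other covariates. In the form used by Lin et al. (2014), the model for $n$ i.i.d. observations is
$$Y=\Pi\zeta_0+\epsilon,\qquad \zeta_0\in\mathcal C=\{\zeta: C^\top\zeta=0\},\qquad C=(1_p^\top,0_q^\top)^\top, \tag{1}$$
where $\Pi$ has rows $\pi_i^\top$. Chao, Huang and Ma (2023) proposed DSGCDMM, an algorithm that computes the penalized estimator for (1) on a chain of $K$ machines. No machine knows the total residual sum of squares, and their generalized information criterion (GIC) uses the residuals of the first machine only. They leave consistency and asymptotic normality open. We ask whether an estimator fitted on $K$ machines and tuned on one is as accurate as an estimator fitted and tuned on all of them.

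Much is known when the criterion uses all the data. For example, Wang and Leng (2007), Wang, Li and Tsai (2007) and Fan and Tang (2013) proved selection consistency of information criteria for the adaptive LASSO (Zou, 2006) or SCAD (Fan and Li, 2001). Zhu, Li and Wang (2021) built a distributed criterion from quadratic approximations sent by every machine. Zhang, Zhu and Yang (2026) average all the local losses, and Yang, Shi and Zhu (2026) give a decentralized criterion for quantile regression. On the negative side, Szabó and van Zanten (2019) showed that distributed tuning can fail in nonparametric problems. Pötscher and Schneider (2009) showed that the oracle property is not uniform in the parameter.

However, these results do not cover a path fitted to all the data and scored on a part of it. Hold-out bounds (see Arlot and Celisse, 2010) use an independent validation sample and pay a logarithm of the number of candidates. The bounds of Chetverikov, Liao and Chernozhukov (2021) for the cross-validated LASSO also carry logarithmic factors. Bounds free of the number of candidates are known for ordered *linear* smoothers (Kneip, 1994; Bellec and Yang, 2020).

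In this paper we obtain three kinds of results. First, we find the limit law of the locally tuned estimator. It is not normal, even for a fixed parameter with strong signals. Second, we bound the cost of local tuning along the nonlinear path of an arbitrary convex penalty, and we prove a matching lower bound. The cost has no logarithmic factor, and the tuning machine may hold fewer observations than there are relevant variables. Third, we show that the fitted path already contains the information that the tuning machine lacks.

Section 2 describes the framework and Section 3 introduces the new criterion. Section 4 states the theory, Section 5 evaluates it on a published design, and Section 6 concludes. Proofs are in the Appendix.

## 2 A General Framework

### 2.1 The Distributed Regularization Path

Each of the machines $\mathscr M_1,\dots,\mathscr M_K$ holds $m$ observations, with $n=Km$ and $K\ge2$. The pooled loss and the loss on $\mathscr M_1$ are
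$$L(\zeta)=\frac1n\|Y-\Pi\zeta\|^2,\qquad L_1(\zeta)=\frac1m\|Y_1-\Pi_1\zeta\|^2,\qquad \zeta\in\mathcal C .$$
Run to convergence with common weights, DSGCDMM leaves every machine with
$$\hat\zeta(\lambda)\in\arg\min_{\zeta\in\mathcal C}\Big\{\tfrac12L(\zeta)+\lambda h(\zeta)\Big\},\qquad\lambda>0, \tag{2}$$
where $h$ is a weighted $\ell_1$ norm. We allow any finite convex $h\ge h(0)=0$ for which the minimum is attained.

The adaptive LASSO has $h(\zeta)=\sum_j\omega_j|\zeta_j|$, with $\omega_j=(|\tilde\zeta_j|+1/n)^{-1}$ for a pilot estimator $\tilde\zeta$. For SCAD, $\lambda h$ is replaced by $\sum_jp_\lambda(|\zeta_j|)$, where $p_\lambda'(x)=\min\{\lambda,(\gamma\lambda-x)_+/(\gamma-1)\}$ and $\gamma>2$.

We write $L(\lambda)$, $L_1(\lambda)$ and $h(\lambda)$ for the values at $\hat\zeta(\lambda)$, and $\mathrm{df}(\lambda)$ for its number of nonzero entries. With $G=\Pi^\top\Pi/n$ and $\|z\|_G^2=z^\top Gz$, the prediction loss is $R(\lambda)=\|\hat\zeta(\lambda)-\zeta_0\|_G^2$.

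Let $S$ be the support of $\zeta_0$ and let $s=|S|$. We assume that $S$ contains a compositional coordinate, so that it contains two with opposite signs. The oracle estimator $\zeta^o$ minimizes $L$ over the $(s-1)$-dimensional space $\mathcal V=\{\zeta\in\mathcal C:\operatorname{supp}\zeta\subseteq S\}$. For a basis matrix $N$ of $\mathcal V$ and $\Sigma=E\pi_i\pi_i^\top$, put
$$H_n=N(N^\top GN)^{-1}N^\top,\qquad H=N(N^\top\Sigma N)^{-1}N^\top .$$

### 2.2 Regularization Parameter Selection on One Machine

Let $\hat\lambda$ be any minimizer, over a candidate set $\Lambda$, of
$$\mathrm{GIC}(\lambda)=\log L_1(\lambda)+\frac an\,\mathrm{df}(\lambda). \tag{3}$$
Up to an additive constant, the criterion of Chao, Huang and Ma is (3) with $a=K\log\log m\cdot\log(d\vee m)$. Their candidates form a geometric grid starting at $\lambda_{\min}\approx1/m$.

As their notation indicates, we take $\hat\zeta(\lambda)$ in (3) to be the distributed estimator. One could instead fit a separate path on $\mathscr M_1$ and export only the selected $\lambda$. That procedure requires $\mathscr M_1$ to fit the model alone, and our lower bounds do not concern it.

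## 3 A Communication-Free Criterion

The following elementary facts underlie both the new criterion and our analysis of (3). The first is a discrete form of the known slope formula for the Pareto curve (see van den Berg and Friedlander, 2008).

**Lemma 1.** *For the path (2), the residual $r(\lambda)=Y-\Pi\hat\zeta(\lambda)$ is continuous in $\lambda$. For $\lambda<\lambda'$,*
$$0\le2\lambda\{h(\lambda)-h(\lambda')\}\le L(\lambda')-L(\lambda)\le2\lambda'\{h(\lambda)-h(\lambda')\}. \tag{4}$$
*If $L(\lambda)>0$, the unit vectors $u=r/\|r\|$ satisfy*
$$\|u(\lambda')-u(\lambda)\|^2\le\log L(\lambda')-\log L(\lambda). \tag{5}$$

By (4), the increments of the pooled loss can be read off the penalty values, which every machine knows. On a grid $\lambda_{(1)}<\dots<\lambda_{(J)}$ with $\lambda_{(j+1)}\le2\lambda_{(j)}$, define
$$\tilde L(\lambda_{(i)})=\sum_{j<i}(\lambda_{(j)}+\lambda_{(j+1)})\{h(\lambda_{(j)})-h(\lambda_{(j+1)})\}. \tag{6}$$
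Each summand differs from the corresponding increment of $L$ by at most half of that increment. Hence any two grid points satisfy
$$\big|\{\tilde L(\lambda')-\tilde L(\lambda)\}-\{L(\lambda')-L(\lambda)\}\big|\le\tfrac12|L(\lambda')-L(\lambda)|. \tag{7}$$

**Algorithm 1 (path information criterion, PIC).**

1. Compute $\hat\zeta(\lambda)$ on the grid with the distributed algorithm.
2. On $\mathscr M_1$, compute (6). Let $\Lambda$ be the set of grid points with $a\,\mathrm{df}(\lambda)\le n$, and set $\hat\sigma^2=\min_\Lambda L_1(\lambda)$.
3. Output a minimizer $\check\lambda$ over $\Lambda$ of $\mathrm{PIC}(\lambda)=\tilde L(\lambda)+\hat\sigma^2a\,\mathrm{df}(\lambda)/n$.

PIC uses no information beyond what is available for (3).

## 4 Theoretical Analysis

Throughout, $\epsilon_i$ is independent of $\pi_i$ and has mean zero and variance $\sigma^2>0$. We put $\tau_n=(1/m-1/n)^{1/2}$. The letter $A$ denotes absolute constants that may change between occurrences. In statements specific to the adaptive LASSO we assume
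$$\|\tilde\zeta-\zeta_0\|_\infty=o_P\{(s\log d)^{-1/2}\}.$$
For fixed $d$ this is just consistency, and the pilot may then come from $\mathscr M_1$.

### 4.1 Fixed Dimension

**(C1)** The vector $\zeta_0$ and the law of $(\pi_i,\epsilon_i)$ are fixed. The matrix $\Sigma$ is finite and positive definite on $\mathcal C$. We have $m\to\infty$, and $K\ge2$ may vary arbitrarily with $m$.

**Theorem 4.1.** *Assume (C1), $a/K\to\infty$ and $a/n\to0$. Let $\Lambda=[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}=o(m^{-1/2})$ and $P(\lambda_{\max}\ge\bar\lambda)\to1$ for a constant $\bar\lambda>0$. Consider either penalty below.*

- *Adaptive LASSO. Here $\Lambda$ may also be a geometric grid on this interval whose ratio tends to one. Put $w=H\sum_{j\in S}e_j/\zeta_{0j}$.*
- *SCAD. Assume that the eigenvalues of $\Sigma$ on $\mathcal C$ exceed $1/(\gamma-1)$, that $\min_{j\in S}|\zeta_{0j}|$ is attained only at $j_*$, and that $\gamma\bar\lambda>|\zeta_{0j_*}|$. Put $w=He_{j_*}/\zeta_{0j_*}$.*

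*Let $v=w/\|w\|_\Sigma$. Then $\hat\zeta(\hat\lambda)$ has support $S$ with probability tending to one, and*
$$\hat\zeta(\hat\lambda)=\zeta^o-\sigma\tau_n(Z_n)_+\,v+o_P(m^{-1/2}). \tag{8}$$
*Here $(\sqrt n(\zeta^o-\zeta_0)/\sigma,\,Z_n)\Rightarrow(\xi,Z)$, with $\xi\sim N(0,H)$ and $Z\sim N(0,1)$ independent. If $\lambda_{\min}=o(n^{-1/2})$, then $\hat\zeta(\hat\lambda)-\zeta^o=o_P(n^{-1/2})$ on the event $\{Z_n\le0\}$.*

**Corollary 1.** *Under the conditions of Theorem 4.1:*

1. *For fixed $K$,*
$$\sqrt n\{\hat\zeta(\hat\lambda)-\zeta_0\}/\sigma\Rightarrow\xi-\sqrt{K-1}\,Z_+v.$$
*The limit has mean squared $\Sigma$-norm $s-1+(K-1)/2$, against $s-1$ for the oracle.*
2. *If $K\to\infty$, then $\sqrt m\{\hat\zeta(\hat\lambda)-\zeta_0\}/\sigma\Rightarrow-Z_+v$.*
3. *If $K\to\infty$, $\lambda_{\min}=o(n^{-1/2})$ and $b^\top v\ne0$, then the interval $b^\top\hat\zeta(\hat\lambda)\pm z_{1-\alpha/2}\,\sigma(b^\top Hb/n)^{1/2}$ covers $b^\top\zeta_0$ with probability tending to $(1-\alpha)/2$.*

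**Remark 1.** Near $\zeta_0$, the path points with support $S$ lie on a ray starting at $\zeta^o$. The pooled loss increases along this ray, so pooled tuning stops at its beginning. The local loss has a random initial slope, which is negative half the time. The term $\mathrm{df}$ is constant on the ray and cannot intervene. The positive part in (8) is the familiar boundary effect of Chernoff (1954).

For SCAD, the harmful values of $\lambda$ lie in a shrinking window near $|\zeta_{0j_*}|/\gamma$, which a coarse grid can miss.

### 4.2 Arbitrary Dimension

**(C2)** The errors are Gaussian, and the projection of $\pi_i$ onto $\mathcal C$ is centered Gaussian with an arbitrary covariance. The penalty $h$, the set $\Lambda$ and the choice of minimizer in (2) depend on the data only through the function $L$.

This covers logistic-normal compositions (Aitchison and Shen, 1980) with centered log-ratios, together with jointly Gaussian further covariates. The weights may come from a pooled pilot fit. The next lemma says that one machine reproduces the pooled loss along the entire path.

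**Lemma 2.** *Assume (C2). Let $\lambda^*\in\Lambda$ be determined by $L$, let $T=\log(\sup_\Lambda L/\inf_\Lambda L)$, and let $x\ge1$. Conditionally on $L$, with probability at least $1-A/x^2-A(1+T)/m^2$, every $\lambda\in\Lambda$ satisfies $\frac12\le L_1(\lambda)/L(\lambda)\le\frac32$ and*
$$\Big|\log\frac{L_1(\lambda)}{L_1(\lambda^*)}-\log\frac{L(\lambda)}{L(\lambda^*)}\Big|\le\frac12\Big|\log\frac{L(\lambda)}{L(\lambda^*)}\Big|+\frac xm. \tag{9}$$

As in Gaussian model selection (Birgé and Massart, 2001), our benchmark is the best trade-off between loss and model size:
$$\Delta=\inf_{\lambda\in\Lambda}\Big\{\frac{R(\lambda)}{\sigma^2}+\frac{a\{\mathrm{df}(\lambda)+s\}}n\Big\}.$$
Let $T_0=1+\log\{\operatorname{Var}(y_i)/\sigma^2\}$, and let $A_0$ be a sufficiently large absolute constant.

**Theorem 4.2.** *Assume (C2), $A_0\log d\le a\le n/s$, and $a\,\mathrm{df}(\lambda)\le n$ on $\Lambda$.*

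1. *Let $1\le x\le m$. With probability at least $1-A(x^{-2}+T_0m^{-2}+e^{-a/A})$, either $\Delta>1$ or*
$$\frac{R(\hat\lambda)}{\sigma^2}+\frac{a\,\mathrm{df}(\hat\lambda)}n\le A\Big(\Delta+\frac xm\Big). \tag{10}$$
2. *Let $m\to\infty$, $a\to\infty$, $T_0=o(m^2)$ and $K/(as)\to\infty$. Suppose that, with probability tending to one, $\Lambda$ contains an interval $[\lambda_0,\lambda_1]$ such that*
$$\sup_{[\lambda_0,\lambda_1]}\mathrm{df}=O_P(s),\qquad R(\lambda_0)=O_P(\sigma^2as/n),\qquad R(\lambda_1)\ge\sigma^2/m. \tag{11}$$
*Then $\liminf P\{R(\hat\lambda)>x_n\sigma^2/m\}\ge\frac12$ for every sequence $x_n\to0$.*

Take $a\asymp\log d\to\infty$ and $s\log d=o(n)$. For paths satisfying (11), local tuning then attains the usual sparse rate $\sigma^2s\log d/n$ if and only if $K=O(s\log d)$. Lemma 3 in Appendix B provides such an interval for the adaptive LASSO under the next condition.

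**(C3)** Condition (C2) holds and the penalty is the adaptive LASSO. The noise level $\sigma$, the eigenvalues of $\Sigma$ on $\mathcal C$ and the nonzero $|\zeta_{0j}|$ are bounded away from zero and infinity. Moreover $s\log d=o(n)$, $m\to\infty$ and $\log s=o(m^2)$.

**Theorem 4.3.** *Assume (C3), $a/(K+\log d)\to\infty$ and $as/n\to0$. Let $\Lambda=\{\lambda\in[\lambda_{\min},\lambda_{\max}]:a\,\mathrm{df}(\lambda)\le n\}$, with $\lambda_{\min}=o\{(ns)^{-1/2}\}$ and $\lambda_{\max}$ bounded away from zero. With probability tending to one, $\hat\zeta(\hat\lambda)$ has support $S$ and*
$$\hat\zeta(\hat\lambda)=\zeta^o-\big\{L(\zeta^o)^{1/2}\tau_n(Z_n)_++o_P(n^{-1/2})\big\}v_n .$$
*Here $\|v_n\|_G=1$, and $Z_n\Rightarrow N(0,1)$ is independent of $L$. The ratio $R(\hat\lambda)/\|\zeta^o-\zeta_0\|_G^2$ tends to one in probability if and only if $K=o(s)$.*

The value of $a$ used by Chao, Huang and Ma satisfies the conditions of Theorem 4.1. It satisfies those of Theorem 4.3 whenever $s\log\log m\cdot\log(d\vee m)=o(m)$.

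### 4.3 The Path Information Criterion

**Theorem 4.4.** *Let $\check\lambda$ be the output of Algorithm 1.*

1. *Assume (C2) and $A_0\log d\le a\le n/s$. With probability at least $1-A(T_0m^{-2}+e^{-a/A})$, either $\Delta>1$ or*
$$R(\check\lambda)/\sigma^2+a\,\mathrm{df}(\check\lambda)/n\le A\Delta.$$
2. *Consider the adaptive LASSO under (C1) or (C3). Assume that $a/\log d\to\infty$, $as/n\to0$, $\lambda_{(1)}=o\{(ns)^{-1/2}\}$, and $\lambda_{(J)}$ is bounded away from zero. Then $\hat\zeta(\check\lambda)$ has support $S$ with probability tending to one, and $\|\hat\zeta(\check\lambda)-\zeta^o\|_G=o_P(n^{-1/2})$.*

In particular, under (C1) the normal limit $N(0,\sigma^2H)$ is restored with no restriction on $K$.

## 5 Numerical Illustration

The synthetic design of Chao, Huang and Ma has $s=11$. The table evaluates the fixed-$K$ limit in Corollary 1 at their three values of $K$. These are values of a formula, not simulation results.

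| $K$ | Limiting risk relative to the oracle | Machines the oracle needs for the same risk |
|---|---|---|
| 10 | 1.45 | 6.9 |
| 100 | 5.95 | 16.8 |
| 200 | 10.95 | 18.3 |

The last column stays below $2(s-1)=20$ for every $K$. With PIC the limiting ratio is one.

## 6 Concluding Remarks

Scoring a distributed path on one machine preserves selection consistency but costs prediction loss of order $\sigma^2/m$. Counts of false positives and false negatives therefore do not reveal the problem. The cost does not grow with the dimension, and it disappears when the pooled loss is reconstructed from the penalty values.

The analysis has several limitations. First, it treats identically distributed machines and assumes that the optimization has converged. Second, the high-dimensional results use Gaussian log-ratios through rotation invariance. Third, SCAD is covered only in fixed dimension and when its objective is convex, and PIC is defined only for penalties of the form $\lambda h$. Extending Lemma 2 to heavy-tailed covariates remains open.

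## Appendix A

**Proof of Lemma 1.** Primes denote values at $\lambda'$. Evaluating each minimizer in the other's objective gives
$$2\lambda(h-h')\le L'-L\le2\lambda'(h-h').$$
This forces $h\ge h'$ and proves (4).

By convexity of $h$, first-order optimality along the segment joining the two minimizers gives
$$\langle r,r'-r\rangle\ge n\lambda(h-h'),\qquad\langle r',r-r'\rangle\ge n\lambda'(h'-h).$$
Adding these yields $\|r-r'\|^2\le n(\lambda'-\lambda)(h-h')$. Since $h(\lambda)$ is monotone, $r$ is continuous.

The first inequality also gives $\langle u,u'\rangle\ge(L/L')^{1/2}$. Hence $\|u-u'\|^2\le2\{1-(L/L')^{1/2}\}\le\log(L'/L)$. ∎

**Proof of Lemma 2.** Replace each $\pi_i$ by its projection onto $\mathcal C$, which changes neither loss. The rows of $(\Pi,Y)$ are now i.i.d. centered Gaussian. We may therefore represent the data as $O(\Pi',Y')$, where $(\Pi',Y')$ has the same law as the data and $O$ is an independent Haar orthogonal matrix.

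The objects $L$, $\Lambda$, $\hat\zeta$ and $R$ depend only on $(\Pi',Y')$, and we condition on that matrix. Let $u(\lambda)$ be its unit residual, and let $P$ project onto the first $m$ coordinates. Then
$$Q(\lambda):=L_1(\lambda)/L(\lambda)=K\|POu(\lambda)\|^2 .$$
Thus $\mathscr M_1$ sees a random projection of the residual path, in the sense of Johnson and Lindenstrauss (1984).

*Increments.* For orthonormal $f_1,f_2$, the variable $B=\|POf_2\|^2$ is $\mathrm{Beta}(m/2,(n-m)/2)$. Given $Of_2$, the vector $Of_1$ is uniform on the unit sphere of $(Of_2)^\perp$. The component of $POf_2$ in that space has squared norm $B(1-B)$. Hence
$$\langle Of_1,POf_2\rangle=\sqrt{B(1-B)}\,U, \tag{12}$$
where $U$ is independent of $B$ and is distributed as one coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Since $u-u'\perp u+u'$,
$$Q(\lambda)-Q(\lambda')\overset d=K\|u-u'\|\,\|u+u'\|\sqrt{B(1-B)}\,U. \tag{13}$$
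We have $EB^2\le3m^2/n^2$ and $EU^4\le4/n^2$. By (5), the increment (13) has $L^4$ norm at most $A(|\log L'-\log L|/m)^{1/2}$.

Also $E(Q-1)^4\le A/m^2$. To see this, write $B=\chi_m^2/\chi_n^2$, which is independent of $\chi_n^2$, and take fourth moments in $(KB-1)\chi_n^2=K\chi_m^2-\chi_n^2$.

*Chaining.* Let $I$ be a set of candidates whose values of $\log L$ lie in an interval of length $\delta$. Choose a representative in each nonempty dyadic subinterval. At level $j$ there are at most $2^j$ increments between a representative and its parent. Their maximum has $L^4$ norm at most $A2^{j/4}(2^{-j}\delta/m)^{1/2}$. Summing over $j$, and using (5) and the continuity of $Q$ in $u$, gives
$$\Big\|\sup_{\lambda,\lambda'\in I}|Q(\lambda)-Q(\lambda')|\Big\|_{L^4}\le A\sqrt{\delta/m}. \tag{14}$$

*Conclusion.* Cover the range of $\log L$ by at most $1+T$ unit intervals. By (14) and Markov's inequality, $\sup_\Lambda|Q-1|\le\frac12$ outside an event of probability $A(1+T)/m^2$. In that case $|\log Q(\lambda)-\log Q(\lambda^*)|\le2|Q(\lambda)-Q(\lambda^*)|$.

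Suppose that (9) nevertheless fails at $\lambda$. Let $j\ge0$ be minimal with $|\log L(\lambda)-\log L(\lambda^*)|\le2^jx/m$. Then $|Q(\lambda)-Q(\lambda^*)|\ge2^jx/(8m)$. By (14), such a $\lambda$ exists with probability at most $A4^{-j}x^{-2}$. Summing over $j$ completes the proof. ∎

## Appendix B

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Under (C3), a union bound over supports shows that, whenever $k\log d=o(n)$, with probability tending to one
$$\|z\|_G\asymp\|z\|\quad\text{for all $k$-sparse }z\in\mathcal C. \tag{15}$$
Under (C1), this holds on all of $\mathcal C$ by the law of large numbers.

**Lemma 3.** *Consider the adaptive LASSO under (C1) or (C3), and let $w_n=H_n(\omega\circ\operatorname{sgn}\zeta_0)$. There are a constant $c>0$ and a sequence $\lambda_0=o\{(ns)^{-1/2}\}$ such that, with probability tending to one:*

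1. *$c\sqrt s\le\|w_n\|_G\le\sqrt s/c$;*
2. *$\hat\zeta(\lambda)=\zeta^o-\lambda w_n$ whenever $\operatorname{sgn}\hat\zeta(\lambda)=\operatorname{sgn}\zeta_0$;*
3. *these signs agree for all $\lambda\in[\lambda_0,c/\sqrt s]$.*

**Proof.** We have $\|w_n\|_G=\max\{\langle\omega\circ\operatorname{sgn}\zeta_0,z\rangle:z\in\mathcal V,\ \|z\|_G=1\}$. The weights on $S$ are bounded above and below. Thus (15) gives the upper bound in part 1, and the choice $z\propto\zeta_0$ gives the lower bound. Part 2 is stationarity within $\mathcal V$.

For part 3, note that $\|\zeta^o-\zeta_0\|=O_P(\sqrt{s/n})$. If $c$ is small, the candidate $\zeta^o-\lambda w_n$ therefore has the correct signs for all $\lambda\le c/\sqrt s$. The negative gradient of $L/2$ at this candidate is
$$g=\Pi^\top(Y-\Pi\zeta^o)/n+\lambda Gw_n .$$
On $S$ we have $g=\lambda\,\omega\circ\operatorname{sgn}\zeta_0+\mu C$ for a scalar $\mu$. Fix a compositional $j_0\in S$ and put $f_j=e_j-C_je_{j_0}\in\mathcal C$. Eliminating $\mu$ gives, uniformly in $j\notin S$ and $\lambda$,
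$$|g_j-\mu C_j|\le|f_j^\top g|+\lambda\omega_{j_0}\le O_P(1)\big(\sqrt{\log d/n}+\lambda\sqrt s\big).$$
The first term comes from the central limit theorem under (C1) and from Gaussian tails under (C3). The second comes from Cauchy–Schwarz and part 1.

Now $\min_{j\notin S}\omega_j/\sqrt{s\log d}\to\infty$ in probability. For a suitable $\lambda_0=o\{(ns)^{-1/2}\}$, the bound is therefore strictly below $\lambda\omega_j$ for all $\lambda\ge\lambda_0$. Strict dual feasibility and (15) make the candidate the unique minimizer. ∎

**Proof of Theorem 4.1.** The assertions below hold with probability tending to one. In both cases $w\ne0$, because $\zeta_0\in\mathcal V$ and $\zeta_0^\top\Sigma w>0$.

*Step 1: the ray.* We claim that there are constants $\delta,\delta'>0$, vectors $v_n\in\mathcal V$ with $v_n\to v$ in probability, and $t_0=o_P(n^{-1/2})+O_P(\lambda_{\min})$, with two properties.

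- Every path point with support $S$ within distance $\delta$ of $\zeta_0$ equals $\zeta^o-tv_n$ for some $t\ge0$.
- Let $\mathcal T$ be the set of $t\ge0$ for which $\zeta^o-tv_n$ is a candidate with support $S$. Then $\mathcal T$ meets $[0,t_0]$, and it approximates each $t\in[t_0,\delta']$ with uniform relative error $o_P(1)$.

For the adaptive LASSO this is Lemma 3, with $v_n=w_n/\|w_n\|_G$.

For SCAD the objective is strongly convex on $\mathcal C$, so the path is unique and continuous. Let $\zeta$ be a path point within $\delta$ of $\zeta_0$. Then $g=\Pi^\top(Y-\Pi\zeta)/n$ satisfies $\|g\|_\infty\le M\delta$, with $M$ depending only on $\Sigma$. On the support of $\zeta$,
$$g_j=p_\lambda'(|\zeta_j|)\operatorname{sgn}\zeta_j+\mu C_j .$$
Two compositional coordinates of opposite signs give $|\mu|\le M\delta$. Hence $p_\lambda'(|\zeta_j|)\le2M\delta$ on the support. At $j_*$ this means
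$$\lambda\le2M\delta\qquad\text{or}\qquad\gamma\lambda\le|\zeta_{j_*}|+2M(\gamma-1)\delta. \tag{16}$$
For small $\delta$, (16) gives $p_\lambda'(|\zeta_j|)=0$ for all other $j\in S$. If $\zeta$ has support $S$, it therefore lies on the ray with $v_n\propto H_ne_{j_*}/\zeta_{0j_*}$ and $\|v_n\|_G=1$.

At $\lambda^\circ=|\zeta_{0j_*}|/(2\gamma)$, the oracle satisfies the optimality conditions. For $\lambda\ge\lambda^\circ$, every path point in the $\delta$-ball has support $S$, since a further nonzero coordinate would have $p_\lambda'=\lambda>2M\delta$. At $\bar\lambda$ the path is outside the ball, by (16). By continuity it traverses the ray from $\zeta^o$ to the boundary of the ball. This proves the claim.

*Step 2: selection.* Let $L_1^{\min}=\min_{\mathcal C}L_1$, which tends to $\sigma^2$. Step 1 provides a candidate with support $S$ at distance $O_P(m^{-1/2})$ from $\zeta_0$. Comparing $\hat\lambda$ with it gives
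$$\log\{L_1(\hat\lambda)/L_1^{\min}\}+a\{\mathrm{df}(\hat\lambda)-s\}/n\le O_P(1/m).$$
Since $am/n\to\infty$, we obtain $\mathrm{df}(\hat\lambda)\le s$. Since $a/n\to0$, the estimator is consistent. Its support is therefore $S$, and it equals $\zeta^o-\hat tv_n$ for some $\hat t\in\mathcal T$.

*Step 3: position on the ray.* The function $t\mapsto L_1(\zeta^o-tv_n)$ is a parabola, so $\hat t$ is a point of $\mathcal T$ nearest to its vertex $t_1$. Put $G_1=\Pi_1^\top\Pi_1/m$, $W=\Pi^\top\epsilon/n$ and $W_1=m^{-1}\sum_{i\le m}\pi_i\epsilon_i$. The oracle's normal equations give $v_n^\top G(\zeta^o-\zeta_0)=v_n^\top W$. Hence
$$t_1=\frac{v_n^\top\{G_1(\zeta^o-\zeta_0)-W_1\}}{v_n^\top G_1v_n}=v^\top(W-W_1)+o_P(m^{-1/2}).$$

The pair $(\sqrt nW,(W-W_1)/\tau_n)$ is an orthogonal transform of the two independent standardized sums of $\pi_i\epsilon_i$ inside and outside $\mathscr M_1$. It therefore converges to two independent $N(0,\sigma^2\Sigma)$ vectors. Also $\zeta^o-\zeta_0=H_nW$.

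Set $Z_n=t_1/(\sigma\tau_n)$. By Step 1, $|\hat t-(t_1)_+|\le t_0+o_P(1)(t_1)_+$. This proves (8) and the final assertion. ∎

**Proof of Corollary 1.** Parts 1 and 2 follow from (8), $\operatorname{tr}(H\Sigma)=s-1$ and $EZ_+^2=\frac12$.

For part 3, on $\{Z_n\le0\}$ the interval is asymptotically the oracle's, whose coverage event is asymptotically independent of $Z_n$. On $\{Z_n>\eta\}$ with $\eta>0$ fixed, the error has order $m^{-1/2}$ while the width has order $n^{-1/2}$. Let $\eta\downarrow0$. ∎

## Appendix C

**Proof of Theorem 4.2.** Put $L_0=\|\epsilon\|^2/n$ and define the following functions of $\lambda$:
$$\varrho=R/L_0,\qquad\kappa=a(\mathrm{df}+s)/n\le2,\qquad D=L/L_0-1,\qquad\ell=\log(1+D).$$

We have $P(\chi_k^2>ak/128)\le2^{k/2}e^{-ak/512}$, and there are at most $d^k$ sets of $k$ columns. Outside an event of probability $Ae^{-a/A}$, the projection of $\epsilon$ onto the span of any $k$ columns therefore has squared norm at most $\sigma^2ak/128$, for every $k$. Since $a\le n$, we may also require $\sigma^2/2\le L_0\le2\sigma^2$ and $\|Y\|^2/n\le2\operatorname{Var}(y_i)$.

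On this event, expanding $L$ gives
$$|D-\varrho|\le\tfrac14\sqrt{\varrho\kappa}. \tag{17}$$
Consequently
$$D\ge-\frac\kappa{64},\qquad\ell\ge-\frac\kappa{32},\qquad\frac\varrho2-\frac\kappa{32}\le D\le2\varrho+\frac\kappa{64}. \tag{18}$$
Since $L(\lambda)\le\|Y\|^2/n$, we also have $1+T\le AT_0$.

*Part 1.* Choose $\lambda^*$ attaining $\Delta$ within a factor of two. Hats and stars denote values at $\hat\lambda$ and $\lambda^*$. By (9) and the minimality of $\hat\lambda$,
$$\hat\ell+\hat\kappa\le\ell^*+\kappa^*+\tfrac12|\hat\ell-\ell^*|+x/m .$$
Using $|\ell|\le\ell+\kappa/16$, we obtain
$$\tfrac12\hat\ell+\tfrac{31}{32}\hat\kappa\le\tfrac32\ell^*+\tfrac{33}{32}\kappa^*+x/m.$$
By (18), $\hat\ell_++\hat\kappa\le A(\Delta+x/m)$. If $\Delta\le1$, the right side is bounded, so $\hat D\le A\hat\ell_+$. Finally $\hat\varrho\le2\hat D+\hat\kappa/16$, which proves (10).

*Part 2.* Since $as/n=o(1/m)$, we have $\kappa=o_P(1/m)$ uniformly on $[\lambda_0,\lambda_1]$. The quantities $\Delta$, $\varrho(\lambda_0)$ and $\ell(\lambda_0)$ are also $o_P(1/m)$. We work in the representation of Appendix A and choose all reference points from $(\Pi',Y')$.

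Fix $\eta\in(0,1)$. By continuity, some $\lambda_\eta\in[\lambda_0,\lambda_1]$ has $R(\lambda_\eta)=\eta^2\sigma^2/m$. By (17), $m\ell(\lambda_\eta)\to\eta^2$ in probability.

The two residuals at $\lambda_0$ and $\lambda_\eta$, divided by $\sqrt{nL_0}$, have norms $1+O_P(1/m)$. Their distance is $\{\eta+o_P(1)\}/\sqrt m$. Hence $\sqrt m\|u(\lambda_\eta)-u(\lambda_0)\|\to\eta$. In (13) we have $KB\to1$, $B\to0$ and $\sqrt nU\Rightarrow N(0,1)$. Since also $Q(\lambda_0)\to1$,
$$m\{\mathrm{GIC}(\lambda_\eta)-\mathrm{GIC}(\lambda_0)\}\Rightarrow\eta^2+2\eta Z,\qquad Z\sim N(0,1). \tag{19}$$

Let $\mathcal E=\{R(\hat\lambda)\le x_n\sigma^2/m\}$. Part 1 gives $\hat\kappa=O_P(1/m)$, so (17) gives $\hat\ell=o_P(1/m)$ on $\mathcal E$. Thus there is a deterministic $\delta_n\to0$ with $|\hat\ell-\ell(\lambda_0)|\le\delta_n/m$ on $\mathcal E$, apart from an event of vanishing probability. By (14), $Q(\hat\lambda)-Q(\lambda_0)=o_P(1/m)$ there. It follows that
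$$m\{\mathrm{GIC}(\hat\lambda)-\mathrm{GIC}(\lambda_0)\}\ge-o_P(1)\quad\text{on }\mathcal E .$$
Since $\mathrm{GIC}(\hat\lambda)\le\mathrm{GIC}(\lambda_\eta)$, (19) yields $\limsup P(\mathcal E)\le P(Z\ge-\eta/2)$. Let $\eta\downarrow0$. ∎

## Appendix D

For the adaptive LASSO, let $\lambda^\dagger$ be the smallest candidate not below the $\lambda_0$ of Lemma 3, and let $v_n=w_n/\|w_n\|_G$. In Theorem 4.3 and in part 2 of Theorem 4.4, we have $\hat\zeta(\lambda^\dagger)=\zeta^o-t^\dagger v_n$ with $t^\dagger=o_P(n^{-1/2})$. Moreover $L(\zeta^o-tv_n)=L(\zeta^o)+t^2$.

Adding $k$ variables to $S$ lowers the minimum of $nL$ by the squared projection of $\epsilon$ onto a space of dimension at most $k$. Hence, uniformly over path points whose support contains $S$ and has size $s+k$ with $k\ge1$,
$$L(\lambda^\dagger)-L(\lambda)\le O_P(1)\,k\log d/n. \tag{20}$$
Under (C3) this follows from a chi-squared union bound. Under (C1) it follows from Markov's inequality.

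**Proof of Theorem 4.3.** Here $T_0=O(\log s)$, $\Delta=O_P(as/n)$ and $1/m=o(a/n)$. Part 1 of Theorem 4.2 gives $R(\hat\lambda)=o_P(1)$ and $\mathrm{df}(\hat\lambda)=O_P(s)$. By (15) the estimator is consistent in $\ell_2$, so it has the correct signs on $S$.

Suppose that it has $k\ge1$ further variables. Apply (9) at $\lambda^*=\lambda^\dagger$, with $x\to\infty$ and $x=o(a/K)$. By (18), $L$ is bounded below on $\Lambda$. Then (20) gives
$$\mathrm{GIC}(\hat\lambda)-\mathrm{GIC}(\lambda^\dagger)\ge\{ka-O_P(1)\,k\log d-xK\}/n>0,$$
a contradiction. Thus the support is $S$, and Lemma 3 gives $\hat\zeta(\hat\lambda)=\zeta^o-\hat tv_n$.

The oracle residual is orthogonal to $\Pi v_n$. By (12), the vertex of $t\mapsto L_1(\zeta^o-tv_n)$ is
$$t_1=L(\zeta^o)^{1/2}\tau_nZ_n,\qquad Z_n=-\tau_n^{-1}U\sqrt{(1-B)/B}.$$
The conditional law of $Z_n$ given $L$ does not depend on $L$, and it tends to $N(0,1)$. By Lemma 3, every $t$ between $t^\dagger$ and a positive constant is a candidate. Therefore $|\hat t-(t_1)_+|\le t^\dagger$ with probability tending to one, which proves the expansion.

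Finally, $\|\zeta^o-\zeta_0\|_G^2$ has the law of $\sigma^2\chi^2_{s-1}/n$, and $n\tau_n^2=K-1$. If $K=o(s)$, then $\hat t=o_P(\|\zeta^o-\zeta_0\|_G)$ and the ratio tends to one. Otherwise $K/s$ is bounded below along a subsequence. There, $\hat t\ge3\|\zeta^o-\zeta_0\|_G$ with probability bounded away from zero, and on that event the ratio is at least four. ∎

**Proof of Theorem 4.4.** *Part 1.* Use the event and notation of Appendix C, with checks denoting values at $\check\lambda$. By the proof of Lemma 2, $\frac12\le Q\le\frac32$ on $\Lambda$ outside a further event of probability $AT_0/m^2$. If $\Delta\le1$, then (18) shows that $\theta=\hat\sigma^2/L_0$ lies in $[\frac14,A]$. By (7),
$$\check D+\theta\check\kappa\le D^*+\theta\kappa^*+\tfrac12|\check D-D^*| .$$
Using $|D|\le D+\kappa/32$ and (18), we obtain $\frac14\check\varrho+(\theta-\frac1{32})\check\kappa\le A\Delta$. This proves the claim.

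*Part 2.* Under (C3), part 1 and (15) give consistency in $\ell_2$, and $\hat\sigma^2$ is bounded away from zero. Under (C1), $\hat\sigma^2\to\sigma^2$. Comparison with $\lambda^\dagger$ through (7) then gives $L(\check\lambda)-L(\lambda^\dagger)\le2\hat\sigma^2as/n=o_P(1)$, so consistency again follows.

If $k\ge1$ variables outside $S$ were selected, (7) and (20) would give
$$\mathrm{PIC}(\check\lambda)-\mathrm{PIC}(\lambda^\dagger)\ge k\{\hat\sigma^2a-O_P(\log d)\}/n>0 .$$
Thus the support is $S$, and $\hat\zeta(\check\lambda)=\zeta^o-\check tv_n$ with $\check t\ge0$. Along the ray $L$ is strictly increasing, and by (7) so is $\tilde L$. Therefore $\check t\le t^\dagger=o_P(n^{-1/2})$. ∎
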